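# ON THE ESTIMATION OF MINIMUM ENTROPY PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Morton (1993, *Ann. Inst. Statist. Math.*, **45**, 69–88) gave tail conditions for root-$n$ estimation of entropy, and argued that the direction of minimum entropy is then estimated at the same rate. We determine the tail condition that this second problem requires. Consider $k$-dimensional projections of $p$-variate densities of exact order $(1+|x|)^{-\mu-p}$, where $\mu>2$. Assume that the first $s$ derivatives are bounded by a multiple of the density, with $s\ge3$ and $s>1+k/4$, and that the optimal projection is unique and nondegenerate. Then that projection can be estimated at rate $n^{-1/2}$, uniformly over the class, if and only if $\mu\ge k+2$. For $\mu<k+2$ the minimax rate is $n^{-(\mu-1)/(\mu+k)}\exp\{-c_n(\log n)^{1/2}\}$, with $c_n$ bounded away from zero and infinity, however large $s$ is. The exponent of $n$ is unchanged if only an upper bound on tail probabilities is assumed. We also construct a smooth density for which the histogram estimator of entropy is root-$n$ consistent uniformly over directions, while the direction it selects is not.

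*Key words and phrases:* Convergence rates, entropy, minimax lower bound, moment matching, projection pursuit, root-$n$ consistency, tail behaviour.

## 1. Introduction

Hall and Morton (1993) showed how tail weight and dimension govern the accuracy of histogram and kernel estimators of entropy. Their main application was exploratory projection pursuit, which searches for the projection of smallest entropy (Huber (1985)). We ask how far their conditions can be relaxed in that application, by any method. Our aims are to prove a lower bound for all estimators of the projection, to attain the bound, and to show that an accurate entropy estimator need not select an accurate projection.

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^p$, and let $1\le k<p$. For a $p\times k$ matrix $\theta$ with orthonormal columns, write $f_\theta$ for the density of $\theta^\top X$, and put
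$$I(\theta)=\int f_\theta\log f_\theta,\qquad \bar I(\theta)=n^{-1}\sum_{i=1}^n\log f_\theta(\theta^\top X_i).$$
Both depend only on the column space of $\theta$. Let $\theta_f$ and $\bar\theta$ be their respective maximizers. The first is the target, and the second is an ideal estimator which uses knowledge of $f$. Hall and Morton constructed estimators $\hat I$ for which, under suitable conditions,
$$\hat I(\theta)=\bar I(\theta)+o_p(n^{-1/2}).\tag{1.1}$$
At the end of their introduction they argue, for $k=1$, that (1.1) is uniform in $\theta$ and that the maximizer of $\hat I$ is within $o_p(n^{-1/2})$ of $\bar\theta$. Their Section 3 points to $k=2$ as a case of practical interest.

Suppose, as in their model, that $f_\theta(u)$ decreases like $|u|^{-\alpha}$, and put $\mu=\alpha-k$. Moments of order below $\mu$ are then finite. We take $\mu>2$, which under our other conditions makes $\bar\theta$ root-$n$ consistent. We prove that, over the smooth class defined in Subsection 2.2, a genuine estimator can be uniformly root-$n$ consistent if and only if
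$$\mu\ge k+2.\tag{1.2}$$
Entropy itself is easier to estimate. Berrett, Samworth and Yuan (2019) obtain (1.1) when $\mu>k$, given more than $k/2$ derivatives. The conditions compare as follows.

| $k$ | Entropy: Hall and Morton | Entropy: Berrett et al. | Projection: necessary and sufficient |
|---|---|---|---|
| 1 | $\mu>2$ (histogram), $\mu>4/3$ (kernel) | $\mu>1$ | $\mu\ge3$ |
| 2 | $\mu>4$ | $\mu>2$ | $\mu\ge4$ |
| 3 | $\mu>12$ | $\mu>3$ | $\mu\ge5$ |

For lines, therefore, the tail weights allowed by Hall and Morton are too heavy for any method. For planes their threshold of four moments cannot be lowered, although for entropy it has since been halved. For $k=3$ it can be lowered from twelve to five, and no further. Section 2 gives the lower bounds. Section 3 attains them with a leave-one-out kernel estimator of the gradient of $I$.

Earlier work on this kind of problem gives upper bounds. Hall (1988) showed that suitably smoothed kernel estimators of orientation can be root-$n$ consistent. Samarov and Tsybakov (2004) and Chen and Bickel (2006) obtained that rate in the independent components model. Goyal and Shetty (2018) gave polynomial sample bounds for entropy methods in a model with an independent Gaussian component. We assume no such structure, and know of no earlier lower bound for $\theta_f$ in terms of tail weight.

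Several of our tools are borrowed. Pairing moment-matched priors with polynomial approximation is due to Lepski, Nemirovski and Spokoiny (1999), and was applied to entropy by Wu and Yang (2016) and Han et al. (2020), among others. Ritov and Bickel (1990) showed that finite information bounds may be unattainable, even at a fixed distribution; the obstacle there is lack of smoothness. The gradient of $I$ is, up to sign, an average derivative in the sense of Härdle and Stoker (1989).

## 2. Lower bounds

### 2.1 *Summary*

Subsection 2.2 states our conditions and records the behaviour of $I$, of $\bar\theta$ and of the histogram estimator. Subsection 2.3 gives a local minimax lower bound and a version for a single density, and applies the latter to the histogram. Proofs are in Subsection 2.4.

### 2.2 *Conditions and general properties*

Write $|\cdot|$ for the Euclidean norm of a vector or array, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The distance between subspaces is $d(\theta,\theta')=|\theta\theta^\top-\theta'\theta'^\top|$. Fix $\mu>2$, $B>1$ and an integer $s\ge3$ with $s>1+k/4$. Put
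$$\alpha=\mu+k,\qquad \rho=(\mu-1)/\alpha,$$
so that (1.2) is equivalent to $\rho\ge1/2$. We use four conditions.

- **(C1)** $f$ is positive, has $s$ continuous derivatives, and $|\nabla^jf|\le Bf$ for $1\le j\le s$.
- **(C2)** $P(|X|>r)\le Br^{-\mu}$ for all $r>0$.
- **(C3)** For some $\theta_f$ and all $\theta$, $I(\theta_f)-I(\theta)\ge B^{-1}d(\theta,\theta_f)^2$.
- **(C4)** $B^{-1}\le\langle x\rangle^{\mu+p}f(x)\le B$ for all $x$.

Let $\mathcal G$ be the class of densities satisfying (C1)–(C3), and $\mathcal F$ the subclass which also satisfies (C4). In $\mathcal F$ we have $f_\theta(u)\asymp\langle u\rangle^{-\alpha}$. The symbols $c,C,\epsilon$ denote positive constants whose values may change. Unless otherwise stated, they do not depend on $n$, $\theta$ or the member $f$ of the class.

Given $\theta$, complete it to an orthogonal matrix $(\theta,\theta_\perp)$. Use coordinates $u=\theta^\top x$, $v=\theta_\perp^\top x$, and write $X=(U,V)$. For a $k\times(p-k)$ matrix $T$, let $\theta[T]$ be the column space of $\theta+\theta_\perp T^\top$. On $|T|\le1$ this chart is bi-Lipschitz, and it covers a ball of fixed radius about $\theta$. The density of $U+TV$ is
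$$g_T(y)=\int f(y-T\tilde v,\tilde v)\,d\tilde v .$$
The contribution of an observation $x$ to $n\bar I(\theta[T])$ is therefore
$$\ell(T,x)=\log\int f\{u+T(v-\tilde v),\tilde v\}\,d\tilde v+\tfrac12\log\det(\mathrm{Id}+TT^\top).\tag{2.1}$$
Put $J(T)=I(\theta[T])=E\ell(T,X)$, $G(\theta)=\nabla J(0)$ and $H(\theta)=\nabla^2J(0)$. Let $g=f_\theta$ and $q(u)=\int vf(u,v)\,dv$, and let $\nabla q^\top$ be the matrix with entries $\partial_iq_j$. Differentiation, justified in the next lemma, gives
$$\psi_\theta(x):=\nabla_T\ell(0,x)=\frac{\nabla g(u)\,v^\top-\nabla q^\top(u)}{g(u)},\qquad G(\theta)=E\psi_\theta(X)=\int(\nabla\log g)\,q^\top.\tag{2.2}$$
Write $\bar G(\theta)=n^{-1}\sum_i\psi_\theta(X_i)$.

**LEMMA 2.1.** (i) *Assume* (C1) *and* (C2). *On $|T|\le1$, the map $T\mapsto\nabla\ell(T,X)$ is bounded and continuous in $L^2$. For $j=1,2$ we have $\nabla^jJ=E\nabla^j\ell$, and these functions are bounded and equicontinuous, uniformly in $f$ and $\theta$.*

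(ii) *There is $\delta_0>0$ such that $c\,d(\theta,\theta_f)\le|G(\theta)|\le C\,d(\theta,\theta_f)$ whenever $f\in\mathcal G$ and $d(\theta,\theta_f)\le\delta_0$.*

(iii) *If $f\in\mathcal F$ then $|\nabla^j\ell(T,x)|\le C\langle x\rangle^j$ for $j=1,2$ and $|T|\le1$, and $\bar\theta$ has the representation*
$$\theta_f\big[-H(\theta_f)^{-1}\bar G(\theta_f)+o_p(n^{-1/2})\big].\tag{2.3}$$

An estimator with representation (2.3) is root-$n$ consistent and asymptotically normal.

From now on, $\hat I(\theta)=n^{-1}\sum_jY_j\log\{Y_j/(nh^k)\}$ is Hall and Morton's histogram estimator. Here $Y_j$ counts the projected observations in the $j$th cube of a grid of side $h$. We use the binwidth that balances their two error terms,
$$h=n^{-a},\qquad a=\mu/(k\mu+2\alpha).$$
The next lemma is a version of their error bound under our conditions.

**LEMMA 2.2.** *Uniformly in $f\in\mathcal G$ and $\theta$, $P\{|\hat I(\theta)-I(\theta)|>n^{-\epsilon}\}\le Cn^{-\epsilon}$. If $f\in\mathcal F$ then $\sup_\theta|\hat I(\theta)-\bar I(\theta)|=O_p(n^{-2a})$.*

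When $k=1$ we have $2a>1/2$, so (1.1) holds uniformly in $\theta$ for every $f\in\mathcal F$.

### 2.3 *Bounds for arbitrary estimators*

We first explain the exponent informally. Beyond radius $R=n^{1/\alpha}$, a unit cube typically contains no projected observation, so ripples in $f_\theta$ of unit wavelength cannot be resolved. They change $I$ by about $R^{-\mu}$. However, a rotation through an angle of order $1/R$ is enough to smear them out. They can therefore change the gradient of $I$, and so its maximizer, by $R^{1-\mu}=n^{-\rho}$.

Define
$$\|f\|_m=\max_{0\le j\le m}\sup_x\langle x\rangle^{\mu+p}|\nabla^jf(x)|.$$
Call a density *regular* if it satisfies (C1)–(C4) with some constant smaller than $B$, if $\|f\|_m<\infty$ for all $m$, and if $|\nabla f(x)|/f(x)\to0$ as $|x|\to\infty$.

For example, take a multivariate Student density with $\mu$ degrees of freedom and scale matrix $\Sigma$. Then $I(\theta)=\text{const.}-\frac12\log\det(\theta^\top\Sigma\theta)$. If the $k$th and $(k+1)$th smallest eigenvalues of $\Sigma$ differ, this density is regular for large $B$. We assume throughout that $B$ is large enough for a regular density to exist.

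**THEOREM 2.1.** *Let $f_0$ be regular, $m\ge s$ and $\delta>0$. Let $\mathcal N$ be the set of regular densities which equal $f_0$ outside a bounded set, have the same mean and covariance matrix as $f_0$, and satisfy $\|f-f_0\|_m\le\delta$. There is a constant $A=A(f_0,m,\delta)$ such that*
$$\inf_{\hat\theta}\sup_{f\in\mathcal N}P_f\big[d(\hat\theta,\theta_f)>n^{-\rho}\exp\{-A(\log n)^{1/2}\}\big]\to1,$$
*where the infimum is over all estimators.*

Thus neither further derivatives nor knowledge of the covariance matrix restores the root-$n$ rate when $\mu<k+2$.

No rate faster than $n^{-1/2}$ is possible over $\mathcal F$, for any $\mu$. To see this, rotate $f_0$ through an angle $cn^{-1/2}$ in a plane that moves $\theta_{f_0}$. By (C1) and (C2) the squared Hellinger distance is $O(c^2/n)$, and the usual two-point argument applies.

The unfavourable density in Theorem 2.1 depends on $n$. That dependence can be removed.

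**THEOREM 2.2.** *Let $f_0$ be regular and let $\hat\theta_n$ be any sequence of estimators. There is $f\in\mathcal F$, with $\|f\|_m<\infty$ for all $m$ and $f(x)/f_0(x)\to1$ as $|x|\to\infty$, such that for every $\eta>0$,*
$$\limsup_{n\to\infty}P_f\{d(\hat\theta_n,\theta_f)>n^{-\rho-\eta}\}=1.$$

Combining this with Lemmas 2.1 and 2.2 gives the following example.

**COROLLARY 2.1.** *Let $k=1$ and $2<\mu<3$, and let $\hat\theta_n$ maximize the histogram estimator $\hat I$. There is an infinitely differentiable $f\in\mathcal F$ for which* (1.1) *holds uniformly in $\theta$ and $\bar\theta$ is root-$n$ consistent and asymptotically normal, but $\hat\theta_n$ is not root-$n$ consistent.*

So the uniform version of (1.1) does not imply root-$n$ consistency of the selected direction. We should be precise about the relation to condition (2.3) of Hall and Morton, which prescribes the asymptotic form of $f_\theta'$. Take $f_0$ to be a Student density. Every member of $\mathcal N$ then has that asymptotic form, although not uniformly over $\mathcal N$. The fixed density of Theorem 2.2 has $f_\theta(u)\sim\text{const.}\,|u|^{-\alpha}$, but need not meet their condition on the derivative. We make no claim about a fixed density which does meet it.

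### 2.4 *Proofs*

We use two consequences of (C1) and (C2) repeatedly. First, $f$, $g$ and the functions
$$\gamma_j(u)=\int|v|^jf(u,v)\,dv\qquad(j=1,2)$$
have $B$-Lipschitz logarithms. They therefore vary by bounded factors on sets of bounded diameter, and they are bounded.

Secondly, $P\{g(U)\le t\}\le Br^{-\mu}+Ctr^k$ for every $r>0$. Also $E(|V|^j;\mathcal E)\le r^jP(\mathcal E)+Cr^{j-\mu}$ for every event $\mathcal E$. Optimizing over $r$ in each bound gives
$$E\{|V|^j;\,g(U)\le t\}\le Ct^{(\mu-j)/\alpha},\qquad j=0,1,2.\tag{2.4}$$

*Proof of Lemma 2.1*

Averaging over a unit ball of values of $y$, and using (C1), we obtain
$$\int_{|\tilde v|>r}|\tilde v|^2f(y-T\tilde v,\tilde v)\,d\tilde v\le CE(|V|^2;|V|>r)\le Cr^{2-\mu},\tag{2.5}$$
uniformly in $y$ and $T$. Hence (2.1) may be differentiated twice under the integral, the derivatives are continuous, and
$$|\nabla^j\ell(T,X)|\le C\{1+|V|^j+E(|V|^j\mid U+TV)\},\qquad j=1,2.\tag{2.6}$$
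Fix $\nu\in(2,\mu)$. The right side is bounded in $L^{\nu/j}$. The theorems of Vitali and Fubini now give all of (i) except the equicontinuity of $\nabla^2J$.

For that, take any densities $f_i$ satisfying (C1) and (C2), and any $T_i\to T$. The conditions are invariant under rotation, so a common chart may be used. Since $s\ge3$, a subsequence of $f_i$ converges locally in $C^2$, and the limit is a positive density $f$. By (2.5), $\nabla^2\ell_i(T_i,x)\to\nabla^2\ell(T,x)$ for each $x$. By (2.6) and Hölder's inequality,
$$\int_{\mathcal E}|\nabla^2\ell_i(T_i,\cdot)|f_i\le C\Big(\int_{\mathcal E}f_i\Big)^{1-2/\nu}.$$
Vitali's theorem gives $\nabla^2J_i(T_i)\to\nabla^2J(T)$ along the subsequence. This proves equicontinuity.

For (ii), write $\theta_f=\theta[T_f]$. Then $\nabla J(T_f)=0$, and $\nabla^2J(T_f)\le-2c\,\mathrm{Id}$ by (C3). If $\delta_0$ is small, equicontinuity gives $-C\,\mathrm{Id}\le\nabla^2J\le-c\,\mathrm{Id}$ on the segment from $0$ to $T_f$. Integration along the segment proves (ii).

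Under (C4), since $\langle(y-T\tilde v,\tilde v)\rangle\asymp\langle(y,\tilde v)\rangle$, we have
$$g_T(y)\asymp\langle y\rangle^{-\alpha},\qquad |\nabla_T^jg_T(y)|\le B\int|\tilde v|^jf(y-T\tilde v,\tilde v)\,d\tilde v\le C\langle y\rangle^{j-\alpha}\quad(j=1,2).\tag{2.7}$$
With (2.6), this gives the bounds in (iii). Since $E|X|^2<\infty$, the uniform law of large numbers applies to $\bar I$ and its first two derivatives. Condition (C3) makes $\bar\theta$ consistent, and Taylor expansion of its estimating equation gives (2.3). ∎

*Proof of Lemma 2.2*

Let $\lambda_j=EY_j$, and let $g^\circ$ be the average of $g$ over each bin. Then
$$\hat I-\bar I=n^{-1}\sum_j\zeta_j+n^{-1}\sum_i\log(g^\circ/g)(U_i),\qquad \zeta_j=Y_j\log(Y_j/\lambda_j)-Y_j+\lambda_j\ge0.$$
The summands in the second term are $O(h)$. Their mean is $O(h^2)$, because $\int(g^\circ-g)=0$. By Hoeffding's inequality, that term is at most $Ch^2$ in absolute value, except with probability $2\exp(-cnh^2)$. Note that $nh^2\ge n^{1/3}$.

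For the first term, suppose temporarily that the $Y_j$ are independent Poisson variables. Chernoff's bound gives $P(\zeta_j>x)\le2e^{-x}$, so $Ee^{\zeta_j/2}\le3$. Fix $\tau\in(k/\alpha,1)$ and put $t=(1-\tau)/2$. Separating the event $Y_j=0$ and using Hölder's inequality,
$$Ee^{t\zeta_j}\le1+3\min(1,\lambda_j^\tau).$$
By (2.4), the number of bins with $y/2<\lambda_j\le y$ is at most
$$Cy^{-k/\alpha}n(nh^k)^{-\mu/\alpha}=Cy^{-k/\alpha}nh^2.$$
Summing over dyadic $y$ gives $\sum_j\min(1,\lambda_j^\tau)\le Cnh^2$. Hence $\sum_j\zeta_j\le Cnh^2$ except with probability $\exp(-nh^2)$. Conditioning on $\sum Y_j=n$ restores the original model and multiplies probabilities by at most $Cn^{1/2}$. Therefore
$$P\{|\hat I(\theta)-\bar I(\theta)|>Ch^2\}\le C\exp(-cn^{1/3}).\tag{2.8}$$
By (2.4), $\log g(U)$ has bounded variance. The first assertion follows from (2.8) and Chebyshev's inequality.

For the second, apply (2.8) on an $n^{-4}$-net of matrices $\theta$, of polynomial size. With probability tending to one, $\max|X_i|\le n$. Replacing $\theta$ by the nearest net point then moves each projection by at most $n^{-3}$, and changes $\bar I$ by $O(n^{-3})$.

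At a given net point, a projection lies within $n^{-3}$ of a bin boundary with probability $O(n^{-3}/h)=o(n^{-2})$. Thus $l$ or more projections do so with probability at most $n^{-l}$. For a large fixed $l$, with probability tending to one this happens at no net point. Moving fewer than $l$ observations between bins changes $\hat I$ by $O(n^{-1}\log n)=o(h^2)$. ∎

*Proof of Theorem 2.1*

Constants in this proof may depend on $f_0$, $m$ and $\delta$. We use the coordinates $(u,v)$ belonging to $\theta_0=\theta_{f_0}$. Subscripts $0$ and $\xi$ identify quantities computed from $f_0$ and $f_\xi$.

(i) THE PERTURBATIONS. Choose smooth functions $\phi\not\equiv0$ and $\omega$, compactly supported in $(0,1)^k$ and orthogonal to all polynomials of degree at most two, with $\partial_1\omega=-1$ on the support of $\phi$. To obtain $\omega$, set it equal to $-u_1$ near that support and correct its moments elsewhere. Choose smooth $\eta_0,\eta_1$, supported in the unit ball of $\mathbb R^{p-k}$, with
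$$\int\eta_0=1,\qquad\int v_1\eta_0=0,\qquad\int\eta_1=0,\qquad\int v_1\eta_1=1.$$
Put
$$R=\big\lceil\big(ne^{\sqrt{\log n}}\big)^{1/\alpha}\big\rceil,\qquad M=2\big\lceil\sqrt{\log n}\,\big\rceil,\qquad Z=\{R,\dots,2R-1\}^k.$$
For $\xi\in[-1,1]^Z$ and a small fixed $\sigma>0$, define
$$f_\xi(u,v)=f_0(u,v)+\sigma R^{-\mu-p}\sum_{z\in Z}\{\xi_z\phi(u-z)\eta_0(v/R)+\omega(u-z)\eta_1(v/R)\}.$$
The term in $\phi$ puts unknown ripples into the marginal density of $U$. The term in $\omega$ leaves that marginal unchanged, but gives the regression of $V$ on $U$ a slope of order $R$.

The perturbation is supported where $|x|\asymp R$, so $\|f_\xi-f_0\|_m\le C\sigma$. It is orthogonal to polynomials of degree at most two. For small $\sigma$, therefore, $f_\xi$ meets every requirement for membership of $\mathcal N$, except possibly (C3).

(ii) THE MAXIMIZER. We claim that in every chart, uniformly in $\xi$ and $|T|\le1$,
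$$|\nabla^j(J_\xi-J_0)(T)|\le CR^{j-\mu}\log R,\qquad j=0,1,2.\tag{2.9}$$
Let $\Delta_T=g_{\xi,T}-g_{0,T}$. Then
$$J_\xi(T)-J_0(T)=\int_0^1\!\!\int\Delta_T\{1+\log(g_{0,T}+t\Delta_T)\}\,dy\,dt.$$
The function $\Delta_T$ vanishes outside $|y|\le CR$, and $|\nabla_T^j\Delta_T|\le CR^{j-\alpha}$. On that set, (2.7) bounds the $j$th derivative of the factor in braces by $CR^j\log R$. Leibniz's rule gives (2.9).

Since $\mu>2$, it follows that $I_\xi\to I_0$ in $C^2$, uniformly in $\xi$. For large $n$, all maximizers of $I_\xi$ thus lie in a fixed neighbourhood of $\theta_0$ on which $J_\xi$ is uniformly strongly concave. So there is a unique maximizer $\theta_\xi=\theta_0[T_\xi]$, and $|T_\xi|\le CR^{1-\mu}\log R$.

Moreover, (C3) holds for large $n$ with any fixed constant larger than that for $f_0$. Near $\theta_0$ this follows from Taylor's formula and convergence of the Hessians. Elsewhere it follows from uniform convergence. Hence $f_\xi\in\mathcal N$.

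Finally, $\nabla J_\xi(T_\xi)=0$ and $\nabla J_0(0)=0$. Using (2.9) with $j=2$, we deduce that
$$\nabla J_0(T_\xi)=-G_\xi(\theta_0)+O(R^{3-2\mu}\log^2R).\tag{2.10}$$

(iii) THE GRADIENT. On the cube $z+(0,1)^k$, the marginal density of $U$ and the first component of $q$ are
$$g_\xi=g_0(1+\xi_ze_z),\qquad q_1=q_{0,1}+\sigma R^{1-\alpha}\omega(\cdot-z),$$
where $e_z=\sigma R^{-\alpha}\phi(\cdot-z)/g_0$. Outside these cubes they are unchanged. In particular, $q_1$ does not depend on $\xi$. For small $\sigma$ we have $c|\phi(\cdot-z)|\le|e_z|\le1/2$.

Since $|\nabla f_0|/f_0\to0$, we have $\partial_1q_{0,1}=o(R^{1-\alpha})$ uniformly on the cubes. So for large $n$, on the support of $e_z$,
$$\tfrac12\sigma R^{1-\alpha}\le-\partial_1q_1\le2\sigma R^{1-\alpha}.\tag{2.11}$$
Let $W(\xi)$ be the $(1,1)$ entry of $G_\xi(\theta_0)$. By (2.2) and integration by parts,
$$W(\xi)=\int q_1\,\partial_1\log g_0+\sum_{z\in Z}W_z(\xi_z),\qquad W_z(y)=\int(-\partial_1q_1)\log(1+ye_z).$$
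The first term is free of $\xi$, and $|W_z|\le CR^{1-\alpha}$.

(iv) THE PRIORS. Let $\pi_0$ be the law of $\cos\Phi$ when $\Phi$ is uniform on $[0,2\pi)$. Let $\pi_1$ be its law when $\Phi$ is uniform on $\{2\pi i/M:0\le i<M\}$. Expanding powers of the cosine gives
$$\delta_j:=\int y^j\,d(\pi_1-\pi_0)=2^{-j}\sum_{i:\ 2i-j\in M\mathbb Z\setminus\{0\}}\binom ji .$$
Thus $\delta_j\ge0$ for all $j$, and $\delta_M=2^{1-M}$. Also $\delta_j=0$ if $j<M$ or, since $M$ is even, if $j$ is odd. Expanding the logarithm,
$$\Gamma:=\sum_z\int W_z\,d(\pi_0-\pi_1)=\sum_z\sum_{j\text{ even}}\frac{\delta_j}{j}\int(-\partial_1q_1)\,e_z^j\ \ge\ c^MR^{1-\mu}.$$
Here every term is nonnegative by (2.11), and we have kept only $j=M$.

For $0\le t\le1$, give the $\xi_z$ independent laws $\pi_t=(1-t)\pi_0+t\pi_1$. Then $W(\xi)$ has mean $\bar W-t\Gamma$, where $\bar W$ is free of $t$. Its standard deviation is $O(R^{1-\mu-k/2})$. Since $c^M=n^{-o(1)}$, this standard deviation and the remainder in (2.10) are both $o(\Gamma)$. If $A$ is large enough, then also
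$$\varepsilon_n:=n^{-\rho}\exp\{-A(\log n)^{1/2}\}=o(\Gamma).$$

Let $Q_t$ be the marginal law of the sample under this prior. Let $\mathcal E$ be the event that each cylinder $\{u\in z+(0,1)^k\}$, $z\in Z$, contains fewer than $M$ observations. Uniformly in $\xi$,
$$P_\xi(\mathcal E^c)\le R^k(CnR^{-\alpha})^M\le R^kC^Mn^{-2}\to0.$$
On $\mathcal E$, the likelihood $\prod_if_\xi(x_i)$ is a polynomial of degree less than $M$ in each $\xi_z$. The moments of $\pi_t$ of those orders do not depend on $t$. Hence all the measures $Q_t$ coincide on $\mathcal E$.

(v) CONCLUSION. Given an estimator $\hat\theta$, let $S$ be the $(1,1)$ entry of $-\nabla J_0(\hat T)$ if $\hat\theta=\theta_0[\hat T]$ with $|\hat T|\le1$. Otherwise put $S=0$. Since $\nabla J_0$ is Lipschitz, (2.10) shows that $d(\hat\theta,\theta_\xi)\le\varepsilon_n$ implies $S=W(\xi)+o(\Gamma)$, uniformly.

Fix an integer $l$. The events
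$$\mathcal E_t=\{|S-\bar W+t\Gamma|<\Gamma/(2l)\},\qquad t=1/l,2/l,\dots,1,$$
are disjoint. By (iv), one of them has $Q_t(\mathcal E_t)\le l^{-1}+o(1)$. Under the corresponding prior, $W(\xi)=\bar W-t\Gamma+o_p(\Gamma)$. Therefore
$$\inf_\xi P_\xi\{d(\hat\theta,\theta_\xi)\le\varepsilon_n\}\le l^{-1}+o(1),$$
uniformly in the estimator. Since $l$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 2.2*

Starting from $f_0$, apply Theorem 2.1 repeatedly. At stage $j$, for any chosen $\tau_j>0$, it provides $n_j>n_{j-1}$ and a regular $f_j$ with the following properties. The density $f_j$ equals $f_0$ outside a bounded set, $\|f_j-f_{j-1}\|_{s+j}\le\tau_j$, and
$$P_{f_j}\{d(\hat\theta_{n_j},\theta_{f_j})>2n_j^{-\rho-1/j}\}>1-1/j.$$
For $f,f'\in\mathcal F$ we have $\sup_\theta|I_f-I_{f'}|\le C\|f-f'\|_0$. By (C3), $d(\theta_f,\theta_{f'})^2\le C\|f-f'\|_0$. The laws of samples of size $n_j$ differ in total variation by at most $Cn_j\|f-f'\|_0$. Hence there is $\kappa_j>0$ such that every $f\in\mathcal F$ with $\|f-f_j\|_0\le\kappa_j$ satisfies
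$$P_f\{d(\hat\theta_{n_j},\theta_f)>n_j^{-\rho-1/j}\}>1-2/j.\tag{2.12}$$
Choose $\tau_j=2^{-j}\min(1,\kappa_1,\dots,\kappa_{j-1})$. Then $f_j$ converges in every norm $\|\cdot\|_m$. Conditions (C1)–(C4) pass to the limit $f$, and (2.12) holds for every $j$. Finally $f/f_0\to1$ at infinity, because $\|f-f_j\|_0\to0$ and each $f_j$ equals $f_0$ outside a bounded set. ∎

## 3. Kernel estimators which attain the bounds

### 3.1 *Methodology*

Section 2 locates the difficulty in the gradient $G(\theta)=E\{\nabla\log g(U)\,V^\top\}$, so we estimate it directly. On each unit cube we replace the logarithm by a polynomial, and then estimate the resulting functional without bias. Both the bandwidth and the degree depend on the local height of $g$. The construction uses the constants of the class, and is designed to establish rates; we do not study its numerical performance.

Fix $\theta$. Suppose we have a number $N$ and levels $w_z\ge0$, $z\in\mathbb Z^k$. Put $\lambda_z=Nw_z$, and now let $Z=\{z:\lambda_z\ge1\}$. We require that, for a constant $\kappa>0$,
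$$\kappa\le g(z)/w_z\le\kappa^{-1}\quad(z\in Z),\qquad Ng(z)\le\kappa^{-1}\quad(z\notin Z).\tag{3.1}$$
We use one of two choices.

(a) For $\mathcal F$, take $w_z=\langle z\rangle^{-\alpha}$ and $N=n\exp\{c_0(\log n)^{1/2}\}$, where $c_0$ is the constant in Lemma 3.1 below.

(b) For $\mathcal G$, set aside $n_0=\lceil n/\log n\rceil$ observations. Let $w_z$ be the proportion of them with $U\in z+[0,1)^k$, and take $N=n(\log n)^{-3}$. Only the other observations are used afterwards.

Let $\chi_z=\chi(\cdot-z)$ be a smooth nonnegative partition of unity, with $\chi$ supported in $(-1,1)^k$. Let $K$ be a smooth kernel supported in the unit ball, with $\int K=1$ and vanishing moments of orders $1,\dots,2s$. Write $K_h=h^{-k}K(\cdot/h)$. Since $s>1+k/4$, we may choose $b$ with
$$1/(4s-2)<b<1/(k+2).\tag{3.2}$$
Choose $h_0\le1$ so small that $|K_h*g-g|\le g/2$ for all $h\le h_0$, throughout the class. For $z\in Z$ put
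$$h_z=h_0\lambda_z^{-b},\qquad\bar g_z=K_{h_z}*g.$$

On the support of $\chi_z$, the ratio $\bar g_z/w_z$ lies in a fixed compact interval $\mathcal I\subset(0,\infty)$. Let $\Pi_z$ be the Taylor polynomial of the logarithm about the right endpoint of $\mathcal I$, of degree $m_z=\lceil C_0\log(e\lambda_z)\rceil$. The Taylor series converges geometrically on a complex neighbourhood of $\mathcal I$. For large $C_0$, Cauchy's estimates therefore give
$$|\Pi_z'(y)-y^{-1}|\le C\lambda_z^{-1},\qquad|\Pi_z^{(j)}(y)|\le j!\,C^j\qquad(y\in\mathcal I,\ j\ge1).\tag{3.3}$$

Expand $\Pi_z\{\bar g_z(u)/w_z\}$ in powers of $\bar g_z(u)$. Replace the $j$th power by the average of $\prod_{l=1}^jK_{h_z}(u-U_{i_l})$ over all $j$-tuples of distinct indices different from $i$. Call the resulting function $\hat\Pi_{z,i}(u)$. Our gradient estimator is
$$\hat G(\theta)=n^{-1}\sum_{i=1}^n\sum_{z\in Z}\chi_z(U_i)\,\nabla\hat\Pi_{z,i}(U_i)\,V_i^\top.\tag{3.4}$$
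Like the estimators of Hall and Morton, it needs no numerical integration.

Put $r_n=n^{-1/2}+N^{-\rho}$ and $D=k(p-k)$. We pass from gradients to a projection by two standard devices, the median of independent estimates and Le Cam's discretized one-step method. Bases for the subspaces involved are fixed in advance.

1. Let $\theta^{(1)}$ maximize the histogram estimator $\hat I$ over a maximal $(\log n)^{-1}$-separated set of subspaces.
2. Split the data into $2D+1$ groups of nearly equal size, and let $S(\theta)$ be the median of the values of $|\hat G(\theta)|$ computed from the groups. Let $\Theta_n$ be a maximal $r_n$-separated set. Let $\theta^{(2)}$ minimize $S$ among the points of $\Theta_n$ within distance $\delta_0/2$ of $\theta^{(1)}$.
3. Let $\hat H$ be the matrix of second difference quotients of $T\mapsto\hat I(\theta^{(2)}[T])$ at zero, with step $(\log n)^{-1}$. Computing $\hat G$ from the pooled groups, put $\theta^{(3)}=\theta^{(2)}[-\hat H^{-1}\hat G(\theta^{(2)})]$. If $\hat H$ is singular, put $\theta^{(3)}=\theta^{(2)}$.

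### 3.2 *Convergence rates*

**THEOREM 3.1.** *Let $\mu>2$, $s\ge3$ and $s>1+k/4$.*

(i) *With choice* (a), *uniformly over $f\in\mathcal F$,*
$$d(\theta^{(2)},\theta_f)=O_p\big[n^{-1/2}+n^{-\rho}\exp\{-c(\log n)^{1/2}\}\big].$$
*If $\mu\ge k+2$ then, for each $f\in\mathcal F$, $\theta^{(3)}$ has the representation* (2.3), *and so $d(\theta^{(3)},\bar\theta)=o_p(n^{-1/2})$.*

(ii) *With choice* (b), *uniformly over $f\in\mathcal G$,*
$$d(\theta^{(2)},\theta_f)=O_p\{n^{-1/2}+n^{-\rho}(\log n)^{3\rho}\}.$$
*If $\mu>k+2$ then, for each $f\in\mathcal G$, $\theta^{(3)}$ has the representation* (2.3).

Theorems 2.1 and 3.1(i) together prove that (1.2) is necessary and sufficient over $\mathcal F$. Below the threshold, the two bounds differ only in the constant multiplying $(\log n)^{1/2}$. Part (ii) shows that the exponent does not depend on the power-law model. For $\mathcal G$, we leave open whether the root-$n$ rate is attainable at $\mu=k+2$ exactly.

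### 3.3 *Proofs*

The theorem rests on the following result.

**LEMMA 3.1.** *Assume* (C1), (C2) *and* (3.1), *with nonrandom levels. There is $c_0>0$ such that, for large $n$ and $n(\log n)^{-4}\le N\le n\exp\{2c_0(\log n)^{1/2}\}$,*
$$E|\hat G(\theta)-\bar G(\theta)|^2\le C(N^{-2\rho}+n^{-1-\epsilon}).$$

*Proof of Lemma 3.1*

Split the range of $Ng(U)$ dyadically, and use (2.4) and the boundedness of $g$. For $j=1,2$ and any positive $\beta\ne(\mu-j)/\alpha$, this gives
$$E\big[|V|^j\min\{1,(Ng(U))^{-\beta}\}\big]\le C\{N^{-(\mu-j)/\alpha}+N^{-\beta}\}.\tag{3.5}$$
The left side is comparable to $\sum_{z\in\mathbb Z^k}\gamma_j(z)\min\{1,(Ng(z))^{-\beta}\}$.

The estimator $\hat G$ is a U-statistic of degree $O(\log n)$, with mean
$$G^*=\sum_{z\in Z}\int\chi_z\,\nabla\{\Pi_z(\bar g_z/w_z)\}\,q^\top.$$
This is a polynomial in the distribution of $X$. Let $\Lambda_j(x_1,\dots,x_j)$ be its $j$th derivative in the directions of point masses at $x_1,\dots,x_j$. With
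$$Q_{z,j}(u;u_1,\dots,u_j)=\chi_z(u)\,\nabla_u\Big[w_z^{-j}\,\Pi_z^{(j)}\{\bar g_z(u)/w_z\}\prod_{l=1}^jK_{h_z}(u-u_l)\Big],$$
we have
$$\Lambda_j=\sum_{z\in Z}\Big[\int Q_{z,j}(u;u_1,\dots,u_j)\,q(u)^\top du+\sum_{l=1}^jQ_{z,j-1}\{u_l;(u_i)_{i\ne l}\}\,v_l^\top\Big].\tag{3.6}$$
Hoeffding's decomposition writes $\hat G-G^*$ as a sum of orthogonal terms. The $j$th is the U-statistic whose kernel is $\Lambda_j/j!$, centred in each argument. Its mean square is at most
$$E|\Lambda_j|^2\big/\{j!\,n(n-1)\cdots(n-j+1)\}.\tag{3.7}$$
We treat the bias, the linear term and the remaining terms in turn.

(i) THE BIAS. Since $G=\sum_z\int\chi_z(\nabla\log g)q^\top$, an index $z\notin Z$ contributes at most $C\gamma_1(z)$ to $|G-G^*|$. For $z\in Z$, replacing $\Pi_z$ by the logarithm costs at most $C\gamma_1(z)/\lambda_z$, by (3.3).

It remains to bound $\int\chi_z\{\nabla\log(\bar g_z/g)\}q^\top$. Put $A_z=\nabla(\chi_zq^\top)/g$. This function is compactly supported, and its derivatives up to order $s-1$ are bounded by $C\gamma_1(z)/g(z)$. Taylor's formula gives $|\bar g_z/g-1|\le Ch_z^s$. Integrating by parts,
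$$\int\chi_z\{\nabla\log(\bar g_z/g)\}q^\top=-\int A_z(\bar g_z-g)+O\{\gamma_1(z)h_z^{2s}\}.$$
The function $F(y)=\int A_z(u)g(u-y)\,du$ has $2s-1$ derivatives, since $s-1$ may be placed on $A_z$ and $s$ on $g$. They are bounded by $C\gamma_1(z)$ on $|y|\le1$. Hence
$$\int A_z(\bar g_z-g)=\int K(y)\{F(h_zy)-F(0)\}\,dy=O\{\gamma_1(z)h_z^{2s-1}\}.$$
By (3.2) we may choose $\beta\ne\rho$ with $1/2<\beta\le\min\{1,b(2s-1)\}$. Summing over $z$, and using (3.1) and (3.5),
$$|G-G^*|\le C(N^{-\rho}+N^{-\beta})\le C(N^{-\rho}+n^{-1/2-\epsilon}).\tag{3.8}$$

(ii) THE LINEAR TERM. By (2.2),
$$\psi_\theta(x)=\sum_{z\in\mathbb Z^k}\{\chi_z(u)\nabla\log g(u)\,v^\top-A_z(u)\}.$$
Let $z\in Z$. By (3.3), and since $\lambda_z^{-1}\le Ch_z$, on the support of $\chi_z$ we have
$$w_z^{-1}\Pi_z'(\bar g_z/w_z)=g^{-1}\{1+O(h_z)\}.$$
Also $|\nabla\bar g_z-\nabla g|\le Ch_zg$. Thus $Q_{z,0}=\chi_z\{\nabla\log g+O(h_z)\}$. Integration by parts gives
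$$\int Q_{z,1}(y;u)q(y)^\top dy=-\int A_z(y)\{1+O(h_z)\}K_{h_z}(y-u)\,dy=-A_z(u)+O\{h_z\gamma_1(z)/g(z)\}.$$
All these terms vanish unless $|u-z|\le C$. Including the indices $z\notin Z$, near which $Ng\le C$, we obtain
$$|\Lambda_1(x)-\psi_\theta(x)|\le C\{|v|+\gamma_1(u)/g(u)\}\min\{1,(Ng(u))^{-b}\}.$$
Here $\gamma_1(u)/g(u)=E(|V|\mid U=u)$. Jensen's inequality and (3.5) give $E|\Lambda_1-\psi_\theta|^2\le CN^{-\epsilon}$. So the linear term differs from $\bar G-G$ by a variable whose mean square is at most $Cn^{-1}N^{-\epsilon}$.

(iii) THE HIGHER TERMS. Let $j\ge2$, fix $z\in Z$, and omit the subscript from $h_z$ and $w_z$. By (3.3),
$$|Q_{z,j}|\le j!\,C^jh^{-1}(wh^k)^{-j}.$$
Moreover $Q_{z,j}$ vanishes unless $|u-z|\le C$ and $|u_l-u|\le h$ for every $l$. Near $z$ we have $|q|^2\le Cw\gamma_2(z)$. The integral in (3.6) is therefore at most
$$j!\,C^jh^{k-1}(wh^k)^{-j}\{w\gamma_2(z)\}^{1/2},$$
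and it vanishes outside an event of probability at most $C^jw(wh^k)^{j-1}$. Its mean square is thus at most
$$(j!)^2C^j\gamma_2(z)h^{-2}(wh^k)^{1-j}.\tag{3.9}$$
The sum over $l$ in (3.6) obeys the same bound. Indeed, given $X_l$ with $|U_l-z|\le C$, the other $j-1$ projections all fall within $h$ of $U_l$ with probability at most $(Cwh^k)^{j-1}$. Also $E(|V|^2;|U-z|\le C)\le C\gamma_2(z)$.

At any point, only a bounded number of indices $z$ contribute to (3.6). The contribution of $z$ is zero if $j>m_z+1$. Put $L=\max(e,N/n)$, so that $nw_zh_z^k\ge c\lambda_z^{1-bk}/L$. By (3.7) and (3.9), the terms with $j\ge2$ have total mean square at most
$$Cn^{-1}\sum_{z\in Z}\gamma_2(z)h_z^{-2}\sum_{i=1}^{m_z}t_z^i,\qquad t_z=CLm_z\lambda_z^{bk-1}.\tag{3.10}$$
We have $t_z\le CL\lambda_z^{-\epsilon}$. So $t_z>1$ forces $m_z\le C\log L$, and in every case
$$\sum_{i=1}^{m_z}t_z^i\le m_zt_z\exp(C\log^2L).$$
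Since $b(k+2)<1$, we also have $h_z^{-2}m_zt_z\le CL\lambda_z^{-\epsilon}$. By (3.5), the expression (3.10) is at most $Cn^{-1}N^{-\epsilon}\exp(C\log^2L)$. For large $n$, $\log^2L\le4c_0^2\log n$. If $c_0$ is small, the bound is therefore $O(n^{-1-\epsilon})$ for a smaller $\epsilon$. Together with (3.8) and step (ii), this proves the lemma. ∎

*Proof of Theorem 3.1*

(i) THE LEVELS. Under choice (a), condition (3.1) follows from (C4).

Under choice (b), let $p_z\asymp g(z)$ be the probability of $z+[0,1)^k$. Note that $n_0/N\ge\log^2n$. At most $e^2N$ cubes have $Np_z\ge e^{-2}$. For each of them, Chernoff's bound gives $1/2\le w_z/p_z\le2$, except with probability $2\exp(-c\log^2n)$. For any other cube,
$$P(Nw_z\ge1)\le(eNp_z)^{n_0/N}\le e^2Np_z\exp(-\log^2n).$$
We may sum these bounds over $z$ and over the polynomially many points of $\Theta_n$. With probability tending to one, uniformly in $f$, condition (3.1) thus holds throughout $\Theta_n$. We condition on reserved observations for which it holds.

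Under either choice, Lemma 3.1 now applies to each group and to the pooled groups. In particular, $E|\hat G(\theta)-G(\theta)|^2\le Cr_n^2$ for $\theta\in\Theta_n$.

(ii) THE RATE. The set in step 1 has $O\{(\log n)^D\}$ points. Lemma 2.2, condition (C3) and the Lipschitz continuity of $I$ show that $\theta^{(1)}$ is uniformly consistent. Let $\theta^*$ be the point of $\Theta_n$ nearest to $\theta_f$. With probability tending to one, $\theta^*$ is a candidate in step 2, and all candidates lie within $\delta_0$ of $\theta_f$.

The median can deviate only if at least $D+1$ of the independent group estimates deviate. Hence
$$P\{|S(\theta)-|G(\theta)||>xr_n\}\le Cx^{-2D-2}.$$
By Lemma 2.1(ii), $S(\theta^*)=O_p(r_n)$. For $x\ge1$, at most $Cx^D$ points of $\Theta_n$ lie within $xr_n$ of $\theta_f$. Sum over dyadic shells and use Lemma 2.1(ii) again. Except with probability $Cx^{-D-2}$, every $\theta\in\Theta_n$ with $xr_n\le d(\theta,\theta_f)\le\delta_0$ then has $S(\theta)\ge cxr_n$. Therefore $d(\theta^{(2)},\theta_f)=O_p(r_n)$, uniformly over the class. This gives both rates.

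(iii) THE REPRESENTATION. Under the stated conditions on $\mu$, $N^{-\rho}=o(n^{-1/2})$. Fix $f$. With probability arbitrarily close to one, $\theta^{(2)}$ is one of a bounded number of nonrandom points within $O(n^{-1/2})$ of $\theta_f$. It therefore suffices to analyse step 3 started from a nonrandom sequence $\theta_n\in\Theta_n$ of such points.

Lemmas 2.1, 2.2 and 3.1 give
$$\hat H=H(\theta_n)+o_p(1),\qquad\hat G(\theta_n)=\bar G(\theta_n)+o_p(n^{-1/2}).$$
These relations are preserved by orthogonal changes of basis, so we may take bases at $\theta_n$ which converge to those at $\theta_f$. Define $\Psi_n$ by $\theta_n[T]=\theta_f[\Psi_n(T)]$. Near zero, $\Psi_n$ converges to the identity in $C^2$. By Lemma 2.1(i) and the chain rule, $H(\theta_n)\to H(\theta_f)$ and $\psi_{\theta_n}\to\psi_{\theta_f}$ in $L^2$. Since $G(\theta_f)=0$, it follows that
$$\bar G(\theta_n)=G(\theta_n)+\bar G(\theta_f)+o_p(n^{-1/2}).$$
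Write $\theta_f=\theta_n[T_n]$, where $T_n=O(n^{-1/2})$. Taylor's formula gives $G(\theta_n)=-H(\theta_f)T_n+o(n^{-1/2})$. Consequently
$$-\hat H^{-1}\hat G(\theta_n)=T_n-H(\theta_f)^{-1}\bar G(\theta_f)+o_p(n^{-1/2}).$$
Applying $\Psi_n$, and noting that $\Psi_n(T_n)=0$, we obtain (2.3). Under choice (b), restoring the $o(n)$ reserved observations changes $\bar G(\theta_f)$ by only $o_p(n^{-1/2})$. The comparison with $\bar\theta$ follows from Lemma 2.1(iii). ∎
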